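# Minimax Rates for the Ideal Estimand of Stratified Adaptive Designs: The Implemented Design Sets the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

After an adaptive experiment, one would like to know the mean outcome that another adaptive design would have achieved had it been run from the start. Zhang, Hudson, Petersen and van der Laan call this the ideal estimand and leave its estimation open. We find minimax rates for it, up to factors $m^{o(1)}$, from one experiment of the same size $n$, when the candidate design adapts separately in $m\to\infty$ equally likely strata.

Consider the stratified version of their design, with a fixed number of stages (at least three times the outcome delay) and $m\le n^\kappa$, $\kappa<1/2$. The rate is $m^{-\rho/2}$ when a surrogate guides adaptation and $n^{-1/2}m^{(1-\rho)/2}$ when the primary outcome does. Here $\rho$ is the ratio, capped at one, of the information actually collected to the most information the candidate can act on. The upper bound allows bounded outcomes with nondegenerate variances and adaptive data collection under strong positivity. The lower bound matches it under constant allocation, when the Neyman allocation lies inside the candidate's range.

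We also obtain a polynomial rate for every stratified candidate that reads outcomes with $o(\log m)$ possible values, provided $n/m\gg\log m$. In the fixed-stage regime its exponent is optimal in the worst case. When that exponent is below the parametric one, $O(\log m)$ outcome values can make consistent estimation impossible.

## 1 Introduction

### 1.1 Overview

Adaptive designs revise their randomization probabilities as outcomes arrive. An experimenter usually has several such designs in mind, for example one for each surrogate of a slow primary outcome, and can run only one. It is then natural to ask how participants would have fared under the others.

Zhang et al. (2024) distinguish two versions of this question. Their *context-specific estimand* applies the candidate's rule to the history that was actually observed, and they estimate it at rate $n^{-1/2}$. The *ideal estimand* lets the candidate generate its own history. It is the value of deploying the candidate. They use the first as an approximation to the second and name the second as future work.

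The difficulty is that the candidate may collect more information than the implemented design did. We must then predict the behavior of a learner that is better informed than we are. We study this problem for candidates that adapt separately in $m$ equally likely strata, such as subgroups in a trial or cells of a histogram estimator. There are three results.

First, we estimate the ideal estimand of the stratified version of the covariate-adjusted response-adaptive (CARA) design of Zhang et al. The number of stages is fixed and at least three times the outcome delay, and $m\le n^\kappa$ with $\kappa<1/2$. Outcome laws are arbitrary apart from boundedness and a lower bound on variances. The implemented design may be adaptive, with known probabilities bounded away from zero and one. Up to factors $m^{o(1)}$, the error is
$$
m^{-\rho/2}\quad\text{(surrogate guidance)},\qquad n^{-1/2}m^{(1-\rho)/2}\quad\text{(primary-outcome guidance)},
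$$
where $\rho\le1$ is an explicit relative efficiency of the implemented design (Theorem 1).

Second, we show that this exponent is exact under constant allocation, provided the Neyman allocation lies inside the candidate's range (Theorem 2). An inefficient allocation costs a constant factor for an average treatment effect. For the ideal estimand it changes the exponent, even though strong positivity holds and the randomization is known.

Third, we treat arbitrary stratified candidates, including fully sequential and deterministic ones, that read outcomes with $D$ possible values. If $D=o(\log m)$ and $n/m\gg\log m$, each can be evaluated at a polynomial rate whose exponent is set by the positivity constant (Theorem 3). In the fixed-stage regime above, this exponent is optimal. When it is below the parametric exponent, the threshold $\log m$ also has the right order (Theorem 4).

The exponent has a simple explanation. Let $I^*$ be the most information the candidate can act on, and let $I_0$ be the information actually collected. Perturb the distribution of treatment effects across strata by a wave of frequency $\omega$. The candidate's value moves by about $e^{-\omega^2/(2I^*)}$, while the law of one stratum's data moves by about $e^{-\omega^2/(2I_0)}$. The wave is undetectable once the second quantity falls below $m^{-1/2}$. At that frequency the first is $m^{-I_0/(2I^*)}$.

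### 1.2 Related Work

**Evaluation of adaptive designs.** Replay methods run a candidate on a subsample of the data and so reach only a fraction of the horizon (Li et al., 2011; Dudík et al., 2012). Nicol et al. (2014) propose a bootstrap remedy. Praharaj et al. (2026) obtain confidence intervals for the value of a black-box bandit algorithm by simulating from a fitted model. Their limit theorems fix the candidate's horizon and let the logged sample grow. Here the two horizons are equal, so the error of a fitted model is as large as the effects to which the candidate responds.

**Many parallel experiments.** Chou et al. (2025) evaluate decision rules across many weak experiments, and Adusumilli et al. (2026) study empirical Bayes methods for parallel adaptive experiments. The closest estimator to ours is that of Chen et al. (2025). They use band-limited deconvolution to estimate the welfare of threshold rules in a Gaussian sequence model at a nearly parametric rate. In that problem the rule and the evaluator see the same data and there is no feedback, which corresponds to $\rho=1$.

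**Deconvolution and extrapolation.** Exponents given by a ratio of variances are known for linear functionals in Gaussian deconvolution (Butucea and Comte, 2009). Related exponents occur in predicting unseen species (Orlitsky et al., 2016; Polyanskiy and Wu, 2019) and in extrapolating ridge learning curves (Wang and Xu, 2027). Our use of complex interpolation for generating functions follows Polyanskiy et al. (2017). The Gaussian reduction is in the spirit of Hirano and Porter (2023), and Theorem 4(b) uses coset coding (Ozarow and Wyner, 1984). To our knowledge, the new steps are the Fourier asymptotics of a design with feedback, their use with adaptively collected non-Gaussian data, and the extrapolation of every bounded Poisson statistic in dimension $o(\log m)$.

Section 2 defines the problem. Section 3 describes the CARA design and the estimator, and Section 4 states the results. Section 5 concludes. Proofs are in the appendices.

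## 2 The Ideal Estimand of a Stratified Adaptive Design

### 2.1 Statistical Setup

**Data structure.** At each time $t=1,\dots,T$, a cohort of $n/T$ participants enrolls. Their covariates $W_i$ are i.i.d. uniform on $[m]=\{1,\dots,m\}$. We write
$$N=n/m,\qquad r=N/T$$
for the expected size of a stratum and of one cohort within it.

Participant $i$ receives $A_i\in\{0,1\}$ and has outcomes $Y_i=(Y_{i,1},\dots,Y_{i,K})\in[0,1]^K$. Outcome $Y_{i,\ell}$ is revealed $\ell$ periods after enrollment, and $Y_K$ is primary. Given the covariates, earlier records and $(W_i,A_i)=(j,a)$, the vector $Y_i$ has law $Q_{ja}$, with means $\bar Q_\ell(a,j)$. Put $Q=(Q_{ja})$ and $\Delta_j=\bar Q_K(1,j)-\bar Q_K(0,j)$.

**Implemented design.** Participant $i$ is treated with a recorded probability $g_{0,i}$, which may depend on earlier data from all strata. Estimation takes place after follow-up ends.

**Candidate design.** The candidate is a known assignment rule. It is *stratified*: its probabilities in stratum $j$ depend only on the time, the data revealed in stratum $j$, and independent randomness.

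### 2.2 Evaluation of a Counterfactual Design

Let $\mathbb E^*$ denote expectation when the candidate runs the whole experiment. Let $a_j\in[0,1]$ be the expected number it treats in stratum $j$, divided by $N$. The ideal estimand is
$$
\tilde\Psi(Q)=\mathbb E^*\Big[\frac1n\sum_{i=1}^nY_{i,K}\Big]=\frac1m\sum_{j=1}^m\big\{\bar Q_K(0,j)+\Delta_ja_j\big\}.\tag{1}
$$
The context-specific estimand is
$$\Psi^{\rm ctx}=\frac1n\sum_{i=1}^n\{\bar Q_K(0,W_i)+\Delta_{W_i}g_i^*\},$$
where $g_i^*$ is the candidate's rule applied to the observed history.

## 3 Evaluating CARA Designs

### 3.1 The Stratified CARA Design

Fix a guiding outcome $Y_\ell$ with $T\ge3\ell$, a floor $\nu\in(0,1/2)$ and a critical value $z_0>0$. The randomization function of Zhang et al. (2024) is
$$
h(z)=\tfrac12+\tfrac14(1-2\nu)(3x-x^3),\qquad x=\max\{-1,\min(1,z/z_0)\}.
$$
In each stratum the candidate treats with probability $g_t=1/2$ for $t\le\ell$, and with probability $g_t=h(\hat Z_{t-\ell})$ afterwards.

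The statistic $\hat Z_t$ uses the stratum's participants enrolled by time $t$. Let $\hat\mu_a$ be their arm means of $Y_\ell$, and let $g_i$ be the probability with which participant $i$ was randomized. Form the pseudo-outcomes
$$
\eta_i=\hat\mu_1-\hat\mu_0+\frac{A_i}{g_i}(Y_{i,\ell}-\hat\mu_1)-\frac{1-A_i}{1-g_i}(Y_{i,\ell}-\hat\mu_0).\tag{2}
$$
Then $\hat Z_t=\sum\eta_i/\{\sum(\eta_i-\bar\eta)^2\}^{1/2}$, taken as zero if undefined. This is their design with stratum means in place of the Highly Adaptive Lasso.

### 3.2 A Gaussian Counterpart and the Exponent

Let $\sigma_j=(\sigma_{j0},\sigma_{j1})$ be the standard deviations of $Y_\ell$ in the two arms of stratum $j$. Define
$$
\theta_j=\sqrt r\,\{\bar Q_\ell(1,j)-\bar Q_\ell(0,j)\},\qquad \gamma_\sigma(g)=\frac{\sigma_1^2}{g}+\frac{\sigma_0^2}{1-g}.
$$
With i.i.d. standard normal $\xi_t$, consider the recursion
$$
X_t=\theta+\gamma_\sigma(g_t)^{1/2}\xi_t,\qquad G_t=\sum_{s\le t}\gamma_\sigma(g_s),\qquad Z_t=G_t^{-1/2}\sum_{s\le t}X_s,\tag{3}
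$$
where $g_t=1/2$ for $t\le\ell$ and $g_t=h(Z_{t-\ell})$ afterwards. Put $v_\sigma(\theta)=T^{-1}\sum_t\mathbb E_\theta g_t$.

Only the first $T-\ell$ cohorts can affect an assignment. The most information the candidate can act on is therefore
$$
I^*(\sigma)=\frac{\ell}{\gamma_\sigma(1/2)}+\frac{T-2\ell}{\min_{\nu\le g\le1-\nu}\gamma_\sigma(g)}.
$$
A trial with allocation $p$ collects information $T/\gamma_\sigma(p)$. The exponent and scale of our rates are
$$
\rho(p,\sigma)=\min\Big\{1,\frac{T}{\gamma_\sigma(p)I^*(\sigma)}\Big\},\qquad
s_n=\begin{cases}1,&\ell<K,\\ r^{-1/2},&\ell=K.\end{cases}
$$

### 3.3 The Deconvolution Estimator

Suppose every $g_{0,i}$ lies in a known compact interval $\mathcal G\subset(0,1)$, and every $\sigma_{ja}$ is at least a known $\underline\sigma>0$. Fix an even function $\chi\in C_c^\infty(-1,1)$ with $\sum_{q\in\mathbb Z}\chi(\omega-q)=1$. In each stratum $j$, proceed as follows.

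1. Use the first $\lceil r/\log n\rceil$ participants as a pilot. Compute their arm means and standard deviations of $Y_\ell$, and clip the latter to $[\underline\sigma,1]$ to obtain $\hat\sigma_j$. Let $\hat\Delta_j$ be their difference in arm means of $Y_K$.

2. For the remaining $n_j$ participants, compute (2) with the pilot means and $g_i=g_{0,i}$. Set
$$
\hat\theta_j=\frac{\sqrt r}{n_j}\sum_i\eta_i,\qquad
\Gamma_j=\frac r{n_j^2}\sum_i\gamma_{\hat\sigma_j}(g_{0,i}),\qquad
\bar\Gamma_j=\frac r{n_j}\max_{p\in\mathcal G}\gamma_{\hat\sigma_j}(p).
$$

3. If $\ell<K$, set $u_j=v_{\hat\sigma_j}$ and $w_j=\hat\Delta_j$. If $\ell=K$, set $u_j(\theta)=\theta v_{\hat\sigma_j}(\theta)$ and $w_j=r^{-1/2}$.

4. Let $\Omega_j=\lceil(\log m/\bar\Gamma_j)^{1/2}\rceil$. Let $f_j(\Gamma,\cdot)$ be the convolution of $u_j$ with the kernel whose Fourier transform is
$$e^{\Gamma\omega^2/2}\sum_{|q|\le\Omega_j}\chi(\omega-q).$$

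Step 4 inverts Gaussian noise of variance $\Gamma$ at frequencies up to $\Omega_j$. The estimator, with undefined terms set to zero, is
$$
\hat\Psi=\frac1n\sum_{i=1}^n\frac{(1-A_i)Y_{i,K}}{1-g_{0,i}}+\frac1m\sum_{j=1}^mw_jf_j(\Gamma_j,\hat\theta_j).\tag{4}
$$

## 4 Theoretical Analysis

### 4.1 The Minimax Rate for CARA Designs

**Assumption 1 (Growth).** $T$ is fixed, $m\to\infty$, and $m\le n^\kappa$ for a fixed $\kappa<1/2$.

**Assumption 2 (Strong positivity and nondegeneracy).** All $g_{0,i}$ lie in $\mathcal G$ and all $\sigma_{ja}\ge\underline\sigma$, with $\mathcal G$ and $\underline\sigma$ fixed.

**Theorem 1 (Upper bound).** *Consider the candidate of Section 3.1 under Assumptions 1 and 2. Let $\rho(Q)=\min_j\min_{p\in\mathcal G}\rho(p,\sigma_j)$. For all $\delta,k>0$,*
$$
P_Q\big(|\hat\Psi-\tilde\Psi(Q)|>s_nm^{-\rho(Q)/2+\delta}\big)=O(m^{-k}),
$$
*uniformly in $Q$ and in the implemented design.*

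The pilot estimates are uniformly consistent, so substituting them into $\rho(Q)$ turns this bound into a conservative confidence interval. A union bound makes such intervals simultaneous over polynomially many candidates satisfying the bound with common constants.

The lower bound already holds in a small submodel. Fix laws $P_0,P_1$ on $[0,1]$ with common mean $\mu$ and standard deviations $\sigma_0,\sigma_1>0$, and fix numbers $b_0,b_1$. Let $\mathcal Q_n$ consist of the $Q$ under which $Y_\ell$, given $(W,A)=(j,a)$, has law proportional to
$$
\exp(b_a\vartheta_jy/\sqrt r)\,P_a(dy),\qquad|\vartheta_j|\le\log n.\tag{5}
$$
The other outcomes are conditionally independent of $Y_\ell$ and have a fixed law that depends only on the arm. If $\ell<K$, we require the resulting primary effect $\Delta$ to be nonzero.

**Assumption 3 (Stable allocation).** For some $p\in(0,1)$, the largest deviation from $p$ of the treated fraction in a stratum tends to zero in probability, uniformly over $\mathcal Q_n$.

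This holds for a trial with constant allocation $p$. It also holds for the CARA design guided by another outcome $Y_{\ell'}$ with a fixed positive effect and positive variances. In that case $p=\{\ell'/2+(T-\ell')(1-\nu)\}/T$.

**Theorem 2 (Lower bound).** *Consider the candidate of Section 3.1, and suppose $\nu<\sigma_1/(\sigma_0+\sigma_1)<1-\nu$. In (5), take*
$$b_1=\frac1{p\gamma_\sigma(p)},\qquad b_0=-\frac1{(1-p)\gamma_\sigma(p)}.$$
*Under Assumptions 1 and 3, with $\rho=\rho(p,\sigma)$, every $\delta>0$ satisfies*
$$
\inf_{\hat\Psi}\sup_{Q\in\mathcal Q_n}P_Q\big(|\hat\Psi-\tilde\Psi(Q)|>s_nm^{-\rho/2-\delta}\big)\to1.\tag{6}
$$

The model of all $Q$ with $\max_{j,a}|\sigma_{ja}-\sigma_a|\le r^{-1/4}$ contains $\mathcal Q_n$ for large $n$. Under constant allocation $p$, its minimax rate is therefore $s_nm^{-\rho(p,\sigma)/2+o(1)}$.

The Neyman allocation $p=\sigma_1/(\sigma_0+\sigma_1)$ gives $\rho=1$. With equal variances,
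$$\rho=\min\{1,\ 4p(1-p)\,T/(T-\ell)\}.$$
The table evaluates the rates for $m=n^{1/3}$, with $T=50$, $K=5$ and $\nu=0.1$ as in Zhang et al. (2024).

| Candidate guided by | Allocation $p=0.5$ | Allocation $p=0.9$ |
|---|---|---|
| Surrogate $Y_2$ | $n^{-1/6}$ | $n^{-1/16}$ |
| Primary outcome $Y_5$ | $n^{-1/2}$ | $n^{-2/5}$ |

**Corollary 1 (Gap between the estimands).** *In the setting of Theorem 2, let $g_{0,i}\equiv p$ and $\rho(p,\sigma)<1$. There is a fixed $\vartheta$ such that, when all $\vartheta_j=\vartheta$, the ratio $(\Psi^{\rm ctx}-\tilde\Psi)/s_n$ converges in probability to a nonzero constant.*

In this setting, (4) is more accurate by a factor $m^{\rho/2-o(1)}$ than exact knowledge of the context-specific estimand.

### 4.2 Arbitrary Stratified Designs

**Assumption 4 (Finitely many outcome values).** The candidate is stratified and has probabilities in $[\nu,1-\nu]$ for a fixed $\nu\in[0,1/2)$. Everything it reads from a participant's outcomes is a function of a known label $c(Y)\in[D]$. The implemented probabilities lie in $[\zeta,1-\zeta]$ for a fixed $\zeta\in(0,1/2]$.

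This includes Thompson sampling, upper confidence bound rules, and rules that switch among categorical surrogates within a stratum. No smoothness or convergence of the candidate is required. Put
$$\lambda=(1-\nu)(1-1/T),\qquad\rho_0=\min\{1,\zeta/\lambda\}.$$

**Theorem 3 (Upper bound for arbitrary candidates).** *Suppose Assumption 4 holds, $m\to\infty$, $N/\log m\to\infty$ and $D=o(\log m)$. The number of stages may be anywhere in $2\le T\le n$. For each $\delta>0$ there is an estimator such that, for every $k>0$,*
$$
\sup_QP_Q\big(|\hat\Psi-\tilde\Psi(Q)|>m^{-\rho_0/2+\delta}\big)=O(m^{-k}),
$$
*uniformly over candidates and implemented designs.*

**Theorem 4 (Sharpness).** *Suppose Assumption 1 holds, $T,K\ge2$, and $g_{0,i}\equiv\zeta$.*

*(a) Some candidate satisfying Assumption 4 with $D=2$ obeys (6), with $s_n=1$ and $\rho=\rho_0$, on a model of the form (5).*

*(b) If $\rho_0<1$, there are constants $c,C>0$ and candidates satisfying Assumption 4 with $D\le C\log m$ such that*
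$$\liminf_{n\to\infty}\ \inf_{\hat\Psi}\sup_QP_Q\big(|\hat\Psi-\tilde\Psi(Q)|>c\big)\ge1/2.$$

## 5 Conclusions

Under the conditions above, one experiment can evaluate a stratified adaptive design over its full horizon, even when that design would have learned more than the experiment did. The shortfall in information sets the exponent of the rate. The allocation of the implemented design therefore matters much more for comparing designs than for estimating treatment effects.

The results have limits. They do not cover candidates that pool data across strata, including the Highly Adaptive Lasso implementation of Zhang et al. They leave factors $m^{o(1)}$ undetermined and do not address computation. The lower bounds concern guiding effects of size about $r^{-1/2}$, where the candidate is still learning. They are compatible with close agreement between the two estimands when effects are strong.

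## References

Adusumilli, K., Gu, J., and Tao, J. (2026). Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.

Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 15.

Chen, J., Lei, L., Sudijono, T., Sun, L., and Xie, T. (2025). Compound selection decisions: An almost SURE approach. arXiv:2511.11862.

Chou, W., Gray, C., Kallus, N., Bibaut, A., and Ejdemyr, S. (2025). Evaluating decision rules across many weak experiments. arXiv:2502.08763.

Dudík, M., Erhan, D., Langford, J., and Li, L. (2012). Sample-efficient nonstationary policy evaluation for contextual bandits. *UAI*.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38.

Hirano, K. and Porter, J. R. (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

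Li, L., Chu, W., Langford, J., and Wang, X. (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*.

Nicol, O., Mary, J., and Preux, P. (2014). Improving offline evaluation of contextual bandit algorithms via bootstrapping techniques. *ICML*.

Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS*, 113.

Ozarow, L. H. and Wyner, A. D. (1984). Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 63.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Praharaj, S., Chang, C.-Y., Khamaru, K., and Zhang, K. W. (2026). Bandit simulation for average reward inference. arXiv:2606.00913.

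Wang, Z. and Xu, X. (2027). How much is left to learn? Predicting model accuracy beyond the learning curve. arXiv:2612.50236.

Zhang, W., Hudson, A., Petersen, M., and van der Laan, M. (2024). An online meta-level adaptive design framework with targeted learning inference: Applications to evaluating and utilizing surrogate outcomes in adaptive designs. arXiv:2408.02667.

## Appendix A. Reduction to the Gaussian Recursion

Constants $c,C>0$ may change from line to line, and $\tilde O$ hides powers of $\log n$. An event holds *with overwhelming probability* if it fails with probability $O(n^{-k})$ for every $k$. Assumption 1 gives
$$\tilde O(r^{-1/2})=o(m^{-1/2-c})\quad\text{for some }c>0.\tag{A.1}$$

**Lemma 1.** *Suppose $\sigma_j,\sigma'\in[\underline\sigma,1]^2$ and $|\sigma'-\sigma_j|=\tilde O(r^{-1/2})$. Then, uniformly,*
$$(1+|\theta_j|)\,|a_j-v_{\sigma'}(\theta_j)|=\tilde O(r^{-1/2}).$$

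*Proof.* Drop the index $j$ and let $\mu_a=\bar Q_\ell(a,j)$. The number $r_t$ of members of cohort $t$ in the stratum is independent of $g_t$ and has mean $r$. Hence $a=T^{-1}\sum_t\mathbb E^*g_t$. Condition on the $r_t$. With overwhelming probability they equal $r\{1+\tilde O(r^{-1/2})\}$.

Define
$$
e_i=\frac{A_i}{g_i}(Y_{i,\ell}-\mu_1)-\frac{1-A_i}{1-g_i}(Y_{i,\ell}-\mu_0),
$$
and let $H_t$ be $r^{-1/2}$ times their sum over cohort $t$. Given earlier cohorts, these $e_i$ are i.i.d., bounded and centered, with variance $\gamma_\sigma(g_t)$.

A standardized sum of $k$ i.i.d. centered variables $e$ is within Wasserstein-1 distance $\mathbb E|e|^3/\{(\mathbb Ee^2)^{3/2}\sqrt k\}$ of $\mathcal N(0,1)$ (Goldstein, 2010). Successive conditional quantile couplings therefore give i.i.d. standard normal $\xi_t$ with
$$\mathbb E|H_t-\gamma_\sigma(g_t)^{1/2}\xi_t|=\tilde O(r^{-1/2}).$$

Next,
$$
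\eta_i=\frac{\theta}{\sqrt r}+e_i+(\hat\mu_1-\mu_1)\Big(1-\frac{A_i}{g_i}\Big)-(\hat\mu_0-\mu_0)\Big(1-\frac{1-A_i}{1-g_i}\Big).
$$
By Azuma's inequality, the following hold with overwhelming probability:

- $\hat\mu_a-\mu_a=\tilde O(r^{-1/2})$ and $|H_t|\le\log n$;
- the sums over $i$ of $1-A_i/g_i$ and of $1-(1-A_i)/(1-g_i)$ are $\tilde O(\sqrt r)$;
- $r^{-1}\sum e_i^2=\sum_{s\le t}\gamma_\sigma(g_s)+\tilde O(r^{-1/2})$.

Divide the numerator and denominator of $\hat Z_t$ by $\sum_{s\le t}r_s/(t\sqrt r)$. This gives
$$
\hat Z_t=\frac{t\theta+\sum_{s\le t}H_s+\tilde O(r^{-1/2})}{\{\sum_{s\le t}\gamma_\sigma(g_s)+\tilde O(r^{-1/2})\}^{1/2}}.
$$
The map $(x,G)\mapsto h(x/\sqrt G)$ is Lipschitz on $\mathbb R\times[c,\infty)$, because $h'$ is bounded and compactly supported. Let $g_t'$ solve (3) with $\sigma'$ and the same $\xi_t$. Induction over the fixed number of stages gives $\mathbb E|g_t-g_t'|=\tilde O(r^{-1/2})$.

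This proves the claim for $|\theta|\le\log^2n$. For larger $|\theta|$, with overwhelming probability both recursions take the same endpoint of $[\nu,1-\nu]$ at every $t>\ell$. Since $|\theta|\le\sqrt r$, the claim follows. ∎

## Appendix B. Proof of the Upper Bound for CARA Designs

Write $v=v_\sigma$, $I^*=I^*(\sigma)$ and $\tau=T-\ell$. Let $u(\theta)$ be either $v(\theta)$ or $\theta v(\theta)$. Constants are uniform over $\sigma\in[\underline\sigma,1]^2$.

**Lemma 2.** *The function $u$ is entire, and $|u'(x+\mathrm iy)|\le C\exp(I^*y^2/2+C|y|)$.*

*Proof.* The average $\bar g=T^{-1}\sum_tg_t$ is a function of $X_1,\dots,X_\tau$. Their likelihood ratio against $\theta=0$ is $L_\theta=\exp(\theta S-\theta^2I/2)$, where
$$S=\sum_{t\le\tau}\frac{X_t}{\gamma_\sigma(g_t)},\qquad I=\sum_{t\le\tau}\frac1{\gamma_\sigma(g_t)}\le I^*.$$
Since $|L_{x+\mathrm iy}|\le L_xe^{I^*y^2/2}$, the function $v(\theta)=\mathbb E_0[\bar gL_\theta]$ is entire, and $\mathbb E_0L_\theta=1$ on $\mathbb C$.

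Let $v_+$ be the value of $\bar g$ when every $Z_t\ge z_0$. For $x\ge-1$, Chebyshev's inequality gives
$$
|v(x+\mathrm iy)-v_+|\le e^{I^*y^2/2}P_x(\min_tZ_t<z_0)\le\frac{Ce^{I^*y^2/2}}{2+x}.
$$
Apply Cauchy's estimate on unit discs to $v-v_+$, or to $\theta(v-v_+)$. This proves the bound for $x\ge0$. For $x\le0$, use the value of $\bar g$ when every $Z_t\le-z_0$. ∎

**Lemma 3.** *Construct $f$ from $u$ as in Section 3.3, with integer cutoff $\Omega\ge1$. Then $\partial_\Gamma f=-\frac12\partial_x^2f$ and*
$$\|f(0,\cdot)-u\|_\infty\le C\exp\{-\Omega^2/(2I^*)+C\Omega\}.$$
*For $1\le d\le4$ and $0\le\Gamma\le\bar\Gamma$, with $\bar\Gamma$ bounded,*
$$\|\partial_x^df(\Gamma,\cdot)\|_\infty\le C\exp\{\tfrac12\Omega^2(\bar\Gamma-1/I^*)_++C\Omega\}.$$

*Proof.* The differential equation follows from the form of the multiplier.

Let $\psi$ be smooth and supported in $[q-1,q+1]$, and put $\check\psi(z)=(2\pi)^{-1}\int\psi(\omega)e^{\mathrm i\omega z}d\omega$. Two integrations by parts give
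$$|\check\psi(x+\mathrm iy)|\le C\|\psi\|_{C^2}\,e^{-qy+|y|}/(1+x^2).$$
In $\int u'(x-z)\check\psi(z)\,dz$, move the contour to $\operatorname{Im}z=q/I^*$. Lemma 2 yields
$$\|u'*\check\psi\|_\infty\le C\|\psi\|_{C^2}\exp\{-q^2/(2I^*)+C|q|\}.\tag{B.1}$$

As tempered distributions, $u-f(0,\cdot)$ equals the sum over $|q|>\Omega$ of $u'*\check\psi$ with $\psi=\chi(\omega-q)/(\mathrm i\omega)$. By (B.1) the series converges uniformly and obeys the first bound.

Likewise, $\partial_x^df$ is the sum over $|q|\le\Omega$ with $\psi=(\mathrm i\omega)^{d-1}e^{\Gamma\omega^2/2}\chi(\omega-q)$. Here $\|\psi\|_{C^2}\le Ce^{\Gamma q^2/2+C|q|}$, which gives the second bound. ∎

*Proof of Theorem 1.* Write $\rho=\rho(Q)$. The first term of (4) estimates $m^{-1}\sum_j\bar Q_K(0,j)$. By the Azuma and Hoeffding inequalities, its error is at most $n^{-1/2}m^{\delta/2}\le s_nm^{-1/2+\delta/2}$, except with probability $O(m^{-k})$.

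For the second term, condition on the covariates. With overwhelming probability, all $n_j=Tr\{1+o(1)\}$. Call a pilot accurate if its means, standard deviations and $\hat\Delta_j$ are within $r^{-1/2}\log^2n$ of their targets. By Azuma's inequality, all pilots are accurate with overwhelming probability.

For an accurate pilot, $1/\{\bar\Gamma_jI^*(\hat\sigma_j)\}\ge\rho-o(1)$. Lemmas 1 and 3 and (A.1) then give
$$|w_jf_j(0,\theta_j)-\Delta_ja_j|\le s_nm^{-\rho/2+o(1)}.\tag{B.2}$$
Lemma 3 also bounds the first four $x$-derivatives of $f_j$ on $[0,\bar\Gamma_j]\times\mathbb R$ by a deterministic $M=m^{(1-\rho)/2+o(1)}$.

It remains to compare $f_j(\Gamma_j,\hat\theta_j)$ with $f_j(0,\theta_j)$. Let $\mathcal F_i$ contain all covariates, any auxiliary randomness used to choose the probabilities, and the complete records of the first $i$ participants. For a post-pilot participant $i$ in stratum $j$, put
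$$d_i=(\sqrt r\,\eta_i-\theta_j)/n_j,\qquad c_i=r\gamma_{\hat\sigma_j}(g_{0,i})/n_j^2.$$
Then $|d_i|\le Cr^{-1/2}$ and $\mathbb E[d_i\mid\mathcal F_{i-1}]=0$, while $c_i=O(1/r)$ is predictable. If the pilot is accurate,
$$\mathbb E[d_i^2\mid\mathcal F_{i-1}]=c_i+\tilde O(r^{-3/2}).$$

Move from $(0,\theta_j)$ to $(\Gamma_j,\hat\theta_j)$ by the steps $(c_i,d_i)$. Taylor's formula and the differential equation give
$$
f_j(\Gamma+c_i,x+d_i)-f_j(\Gamma,x)=d_i\,\partial_xf_j+\tfrac12(d_i^2-c_i)\,\partial_x^2f_j+O(Mr^{-3/2}),
$$
with derivatives evaluated at the predictable point $(\Gamma+c_i,x)$. Each increment is thus a martingale difference bounded by $CMr^{-1/2}$, plus a remainder $\tilde O(Mr^{-3/2})$.

Multiply by the predictable weight $m^{-1}w_j1\{\text{pilot }j\text{ is accurate}\}$, and sum over all participants in order of enrollment. By (A.1), the remainders total $o(s_nMm^{-1/2})$. The squared bounds on the martingale differences total at most $Cs_n^2M^2/m$. Azuma's inequality bounds their sum by $s_nMm^{-1/2+\delta/2}$, except with probability $O(m^{-k})$. Together with (B.2), this proves the theorem. ∎

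## Appendix C. Proof of the Lower Bound for CARA Designs

For $\vartheta\sim\mathcal N(0,R^2)$, write $\hat F_R(\omega)=\mathbb E[F(\vartheta)e^{\mathrm i\omega\vartheta}]$. Given $I^*>0$, put $V_*=(I^*+R^{-2})^{-1}$. We use the following property of $F$.

**Condition (F).** For every $R\ge1$ there is $C$ such that each interval $[\omega_0,\omega_0+C]$ with $\omega_0\ge C$ contains an $\omega$ with
$$|\hat F_R(\omega)|\ge\omega^{-C}e^{-\omega^2V_*/2}.$$

Suppose a bounded statistic $U$ has mean $F(\vartheta)$ in an experiment whose posterior is $\mathcal N(M,V)$. Conditioning on the data gives
$$\hat F_R(\omega)=\mathbb E\big[U\,e^{\mathrm i\omega M-\omega^2V/2}\big].\tag{C.1}$$

### C.1 A General Testing Bound

**Lemma 4.** *Let Assumptions 1 and 3 hold for a model (5), and let*
$$I_0=T\{pb_1^2\sigma_1^2+(1-p)b_0^2\sigma_0^2\}>0.$$
*Suppose that, uniformly on $\mathcal Q_n$,*
$$\tilde\Psi=\text{const}+s_n\Big\{\frac1m\sum_jF(\vartheta_j)+\tilde O(r^{-1/2})\Big\},$$
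*where $F$ is a fixed Lipschitz $C^1$ function satisfying Condition (F). Then (6) holds with $\rho=\min(1,I_0/I^*)$.*

*Proof.* Fix $\epsilon>0$. For each stratum, give the statistician $\lceil(1+\epsilon)pN\rceil$ independent draws of $Y_\ell$ from arm 1 and $\lceil(1+\epsilon)(1-p)N\rceil$ from arm 0. By Assumption 3, these samples and independent randomness generate the implemented experiment, except with probability $o(1)$. It suffices to prove (6) for these samples, which are independent across strata.

Put $I_1=(1+\epsilon)I_0$. Expanding the cumulant generating functions shows that one stratum has log likelihood ratio
$$\vartheta S-\vartheta^2I_1/2+\tilde O(r^{-1/2}),\qquad S=r^{-1/2}\sum b_a(Y_\ell-\mu).\tag{C.2}$$
The sum runs over both samples. The remainder is uniform in the data and in $|\vartheta|\le\log n$.

*Case $I_0<I^*$.* Put $V_1=(I_1+R^{-2})^{-1}$. Choose $\epsilon$ small and $R$ large so that
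$$\rho':=(1+\epsilon)V_*/V_1<\min(1,\rho+\delta).$$
By Condition (F), there is $\omega=\{(1+\epsilon)\log m/V_1\}^{1/2}+O(1)$ with
$$e^{-\omega^2V_1/2}\le m^{-(1+\epsilon)/2},\qquad|\hat F_R(\omega)|\ge m^{-\rho'/2-o(1)}.$$

Let $\pi$ be $\mathcal N(0,R^2)$ conditioned on $|\vartheta|\le\log n$. Let $\psi(\vartheta)$ be $\frac12\cos\{\omega\vartheta-\arg\hat F_R(\omega)\}$ minus its $\pi$-mean. That mean is $o(m^{-1/2})$, since $R^2>V_1$. For $t\in[0,1]$, the measure $\pi_t=(1+t\psi)\pi$ is a probability measure, and
$$\beta:=\int\psi F\,d\pi\ge m^{-\rho'/2-o(1)}.$$

Under the prior $\pi$, the statistic $S$ is sub-Gaussian with a bounded constant. Hence $|V_1S|\le\frac12\log n$ with overwhelming probability. On that event, (C.2) puts the posterior within $\tilde O(r^{-1/2})$ of $\mathcal N(V_1S,V_1)$ in total variation. Therefore
$$|\mathbb E[\psi\mid\text{data}]|\le e^{-\omega^2V_1/2}+o(m^{-1/2})=o(m^{-1/2}).$$
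The likelihood ratio of one stratum's data under $\pi_t$ against $\pi$ is $1+t\,\mathbb E[\psi\mid\text{data}]$. Its $\chi^2$ divergence is thus $o(1/m)$. With $\vartheta_j$ i.i.d. from $\pi_t$, the laws of the full data for different $t$ are within $o(1)$ in total variation.

Under the same prior,
$$(\tilde\Psi-\text{const})/s_n=\int F\,d\pi+t\beta+O_P(m^{-1/2}),$$
and $\beta$ is of larger order than both $m^{-1/2}$ and $m^{-\rho/2-\delta}$. Take $t\in\{1/L,2/L,\dots,1\}$. The $L$ events that the rescaled estimator lies within $\beta/(3L)$ of $\int F\,d\pi+t\beta$ are disjoint. One of them has probability at most $1/L+o(1)$ under its own prior. As $L$ is arbitrary, (6) follows.

*Case $I_0\ge I^*$.* A constant function violates Condition (F), so $F'(\vartheta_0)\ne0$ for some $\vartheta_0$. We may take $\delta$ smaller than the constant in (A.1). Set every $\vartheta_j=\vartheta_0+tm^{-1/2-\delta/2}$. The Kullback–Leibler divergences between these hypotheses are $O(m^{-\delta})$. For distinct $t\in\{1/L,\dots,1\}$, the values of $\tilde\Psi$ differ by order $s_nm^{-1/2-\delta/2}$. The same argument applies. ∎

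### C.2 Fourier Asymptotics of the CARA Design

The candidate reaches information $I^*$ only on exceptional paths. The next lemma shows that these paths govern its high frequencies and that their contributions do not cancel.

**Lemma 5.** *If $\nu<\sigma_1/(\sigma_0+\sigma_1)<1-\nu$, then $v=v_\sigma$ satisfies Condition (F) with $I^*=I^*(\sigma)$.*

*Proof.* Fix $R$ and run (3) with $\theta\sim\mathcal N(0,R^2)$. Write $\iota_s=1/\gamma_\sigma(g_s)$. The posterior after $t$ steps is $\mathcal N(M_t,V_t)$, where
$$V_t=\Big(R^{-2}+\sum_{s\le t}\iota_s\Big)^{-1},\qquad M_t=V_t\sum_{s\le t}\iota_sX_s.$$
We have $V_\tau\ge V_*$, and $V_t\ge V_*+c$ for $t<\tau$. Applying (C.1) to each stage gives
$$
T\hat v_R(\omega)=\mathbb E\big[h(Z_\tau)e^{\mathrm i\omega M_\tau-\omega^2V_\tau/2}\big]+O\big(e^{-\omega^2(V_*+c)/2}\big).\tag{C.3}
$$

Put $d=T-2\ell$. Split $(Z_1,\dots,Z_\tau)$ into $z'=(Z_1,\dots,Z_d)$, the possibly empty block $z''=(Z_{d+1},\dots,Z_{\tau-1})$, and $y=Z_\tau$. For $s\le\tau$, the quantities $\iota_s,G_s,V_s$ are functions of $z'$. Summation by parts gives
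$$
M_\tau=V_\tau\sum_{s<\tau}\sqrt{G_s}\,(\iota_s-\iota_{s+1})Z_s+b(z')\,y,\qquad b(z')=V_\tau\sqrt{G_\tau}\,\iota_\tau\in[c,C].\tag{C.4}
$$
Each $Z_t$ is conditionally normal given its predecessors. The conditional mean and variance are continuous in them, and the variance lies in $[c,C]$. In particular, $z'$ has a bounded, continuous, positive density. Let $q(y)=q(y\mid z',z'')$ be the last conditional density.

*Step 1: integrate over $y$.* The function $h$ is $C^1$ and piecewise polynomial, and $h''$ has nonzero jumps $J_\pm$ at $\pm z_0$. Integrating by parts three times, and once more for the remainder, gives
$$
\int h(y)q(y)e^{\mathrm i\omega by}dy=-(\mathrm i\omega b)^{-3}\sum_\pm J_\pm q(\pm z_0)e^{\pm\mathrm i\omega bz_0}+O(\omega^{-4}),\tag{C.5}
$$
uniformly in $(z',z'')$.

*Step 2: locate the most informative paths.* The function $\gamma_\sigma$ has positive second derivative and is minimized at $\sigma_1/(\sigma_0+\sigma_1)$. This point equals $h(z_*)$ for a unique $z_*\in(-z_0,z_0)$, and $h'(z_*)>0$. Since
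$$V_\tau^{-1}=R^{-2}+\frac{\ell}{\gamma_\sigma(1/2)}+\sum_{s\le d}\frac1{\gamma_\sigma(h(Z_s))},$$
the minimum $V_*$ is attained only at $\mathbf z_*=(z_*,\dots,z_*)$. Moreover,
$$V_\tau-V_*\ge c\min(1,|z'-\mathbf z_*|^2),$$
and $V_\tau-V_*\sim c_*|z'-\mathbf z_*|^2$ near $\mathbf z_*$, for some $c_*>0$.

*Step 3: control the phase.* For $d<s<\tau$ we have $s>\ell$, because $T\ge3\ell$. Both $\iota_s$ and $\iota_{s+1}$ are then within $O(|z'-\mathbf z_*|^2)$ of $1/\gamma_\sigma(h(z_*))$. The coefficients of $z''$ in (C.4) are therefore $O(|z'-\mathbf z_*|^2)$.

Substitute $z'=\mathbf z_*+x/\omega$ and $y=\pm z_0$. For fixed $x$ and $z''$, as $\omega\to\infty$,
$$\omega M_\tau=\omega M_\pm+\beta_\pm\cdot x+o(1).$$
The constants $M_\pm$ and $\beta_\pm$ do not depend on $z''$, and $M_+-M_-=2b(\mathbf z_*)z_0>0$.

*Step 4: integrate over the remaining variables.* Insert (C.5) into (C.3). The region $|z'-\mathbf z_*|>1$ contributes $O(e^{-\omega^2(V_*+c)/2})$. On the rest, $e^{-\omega^2(V_\tau-V_*)/2}\le e^{-c|x|^2}$. The conditional law of $z''$ is continuous in $z'$ in total variation, by Scheffé's lemma. Dominated convergence now gives
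$$
T\hat v_R(\omega)=\omega^{-3-d}e^{-\omega^2V_*/2}\big\{C_+e^{\mathrm i\omega M_+}+C_-e^{\mathrm i\omega M_-}+o(1)\big\}.
$$
If $p_*>0$ denotes the density of $z'$ at $\mathbf z_*$, then
$$
C_\pm=-\frac{J_\pm\,p_*}{(\mathrm ib(\mathbf z_*))^3}\;\mathbb E[q(\pm z_0)\mid z'=\mathbf z_*]\int_{\mathbb R^d}e^{\mathrm i\beta_\pm\cdot x-c_*|x|^2/2}dx.
$$
Every factor is nonzero. Since $M_+\ne M_-$, the two leading terms have equal arguments along an arithmetic progression of values of $\omega$. Condition (F) follows. ∎

### C.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Under (5), arm $a$ has mean $\mu+b_a\sigma_a^2\vartheta_j/\sqrt r+\tilde O(1/r)$ and standard deviation $\sigma_a+\tilde O(r^{-1/2})$. Our choice of $b_0,b_1$ gives
$$\theta_j=\vartheta_j+\tilde O(r^{-1/2}),\qquad I_0=T/\gamma_\sigma(p).$$
By (1) and Lemmas 1 and 2, the expansion in Lemma 4 holds with the Lipschitz function
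$$
F(\vartheta)=\begin{cases}\Delta\,v(\vartheta),&\ell<K,\\ \vartheta v(\vartheta)+b_0\sigma_0^2\vartheta,&\ell=K.\end{cases}
$$
Lemma 5 gives Condition (F) in the first case. In the second,
$$\hat F_R(\omega)=-\mathrm i\,\frac{d}{d\omega}\hat v_R(\omega)+O(\omega e^{-\omega^2R^2/2}).$$
By (C.1), $|\hat v_R(\omega+1)|\le e^{-(\omega+1)^2V_*/2}$. At the large frequencies supplied by Lemma 5, this is less than $|\hat v_R(\omega)|/2$. The derivative of $\hat v_R$ therefore has modulus at least $|\hat v_R(\omega)|/2$ somewhere in $[\omega,\omega+1]$. Since $R^2>V_*$, Condition (F) holds again. Apply Lemma 4. ∎

*Proof of Corollary 1.* Under constant allocation, the strata are independent given the covariates. Repeat the proof of Lemma 1 with data collected at probability $p$, and apply the law of large numbers. This gives
$$
\frac1n\sum_ig_i^*\ \to\ v^0(\vartheta)=\frac1T\Big\{\frac\ell2+\sum_{t\le\tau}\mathbb E\,h\big(\vartheta\sqrt{t/\gamma_\sigma(p)}+\xi_1\big)\Big\}
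$$
in probability. By (C.1), $|\hat v^0_R(\omega)|\le e^{-\omega^2V^0/2}$ with $V^0=\{R^{-2}+\tau/\gamma_\sigma(p)\}^{-1}$. Since $\rho<1$, we have $V^0>V_*$. Lemma 5 then shows that $v^0\ne v$, and by continuity they differ at some $\vartheta\ne0$.

Finally, $\Psi^{\rm ctx}-\tilde\Psi=\Delta_1(n^{-1}\sum_ig_i^*-a_1)$. Here $a_1\to v(\vartheta)$, and $\Delta_1/s_n$ tends to $\Delta$ if $\ell<K$ and to $\vartheta$ if $\ell=K$. ∎

## Appendix D. Proof of the Upper Bound for Arbitrary Designs

For $\Lambda\in[0,\infty)^J$, let $\mathrm{Poi}(\Lambda)$ denote a vector of independent Poisson variables with these means.

**Lemma 6 (Poisson extrapolation).** *Let $\alpha,\epsilon\in(0,1)$, $L\ge1$ and $f:\mathbb N_0^J\to[0,1]$. Put $F(\Lambda)=\mathbb Ef(\mathrm{Poi}(\Lambda))$. From independent $U\sim\mathrm{Poi}(\epsilon\Lambda)$ and $X\sim\mathrm{Poi}(\alpha\Lambda)$, one can form a statistic $\hat F$ with*
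$$|\hat F|\le Be^{(1-\alpha)L},\qquad\sup_\Lambda|\mathbb E\hat F-F(\Lambda)|\le5Be^{-\alpha L},$$
*where $B=\{C(1+L/J)/\epsilon\}^{3J/2}$ and $C$ is absolute.*

*Proof. Step 1: estimate the characteristic function.* Let $\phi(\xi)=\exp\{\sum_b\Lambda_b(e^{\mathrm i\xi_b}-1)\}$. For $\operatorname{Re}z>0$, define
$$
w_b(z)=\frac{2\alpha}{z+\mathrm i\alpha\cot(\xi_b/2)},\qquad G(z)=\exp\Big\{-\sum_b\Lambda_bw_b(z)\Big\},
$$
with $w_b\equiv0$ if $\xi_b=0$. Since $\operatorname{Re}w_b\ge0$, the function $G$ is holomorphic and bounded by one. Also $w_b(\alpha)=1-e^{\mathrm i\xi_b}$, so $G(\alpha)=\phi(\xi)$.

On the line $\operatorname{Re}z=1$ we have $|1-w_b(z)/\alpha|=1$. There the statistic
$$\hat G(z)=\prod_b\{1-w_b(z)/\alpha\}^{X_b}$$
has modulus one and mean $G(z)$.

Let $\mathfrak h$ be harmonic measure at $\alpha$ for the strip $0<\operatorname{Re}z<1$. The function $G(z)e^{L(z-\alpha)}$ is bounded on the strip and extends continuously to all but finitely many boundary points. Its $\mathfrak h$-integral is therefore $\phi(\xi)$. The left boundary contributes at most $e^{-\alpha L}$ in modulus. Hence
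$$\hat\phi(\xi)=\int_{\operatorname{Re}z=1}\hat G(z)e^{L(z-\alpha)}\,\mathfrak h(dz)$$
has modulus at most $e^{(1-\alpha)L}$ and bias at most $e^{-\alpha L}$.

*Step 2: localize.* For a scalar Poisson variable $V$ with mean $a$, Chernoff's bound gives $P(|\sqrt V-\sqrt a|\ge t)\le2e^{-t^2}$. Thus $\mathbb Ee^{(\sqrt V-\sqrt a)^2/2}\le3$, and, with square roots taken coordinatewise,
$$P\big(\|\sqrt{\mathrm{Poi}(\Lambda)}-\sqrt\Lambda\|^2>2(L+2J)\big)\le e^{-L}.\tag{D.1}$$
Put $\hat\Lambda=U/\epsilon$, $H=2(L+2J)/\epsilon$ and $q(\xi)=\pi^{-2}\sum_b\hat\Lambda_b\xi_b^2$. Define
$$
\mathcal X=\{x\in\mathbb N_0^J:\|\sqrt x-\hat\Lambda^{1/2}\|^2\le4H\},\qquad
\Xi=\{\xi\in[-\pi,\pi]^J:q(\xi)\le4H\}.
$$
By (D.1), the event $\mathcal E=\{\|\hat\Lambda^{1/2}-\sqrt\Lambda\|^2\le H\}$ fails with probability at most $e^{-L}$. On $\mathcal E$, the law $\mathrm{Poi}(\Lambda)$ gives mass at most $e^{-L}$ to the complement of $\mathcal X$.

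On $\mathcal E$ and for $\xi\in[-\pi,\pi]^J\setminus\Xi$, the triangle inequality gives $\pi^{-2}\sum_b\Lambda_b\xi_b^2\ge q(\xi)/4$. Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$,
$$|\phi(\xi)|\le e^{-q(\xi)/2}\le e^{-H}e^{-q(\xi)/4}.\tag{D.2}$$

*Step 3: count.* For $a\ge0$ and $0<t\le1$,
$$
\sum_{x\ge0}e^{-t(\sqrt x-a)^2}\le\frac{C(1+a)}t,\qquad
\int_{-\pi}^{\pi}e^{-ta^2\xi^2/\pi^2}d\xi\le\frac C{(1+a)\sqrt t}.
$$
Take $t=J/H\le1/4$. The indicators of $\mathcal X$ and $\Xi$ are at most $e^{4J}$ times the products of these weights with $a=\hat\Lambda_b^{1/2}$. The factors $1+a$ cancel. Using also (D.2), we obtain
$$
|\mathcal X|\operatorname{vol}(\Xi)\le B\quad\text{always},\qquad
|\mathcal X|\int_{[-\pi,\pi]^J\setminus\Xi}|\phi|\le Be^{-L}\quad\text{on }\mathcal E.
$$

*Step 4: invert.* Define
$$\hat F=\operatorname{Re}\sum_{x\in\mathcal X}\frac{f(x)}{(2\pi)^J}\int_\Xi e^{-\mathrm i\xi\cdot x}\hat\phi(\xi)\,d\xi.$$
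Then $|\hat F|\le Be^{(1-\alpha)L}$. On $\mathcal E$, Fourier inversion bounds the bias given $U$ by $Be^{-\alpha L}+Be^{-L}+e^{-L}$. The complement of $\mathcal E$ adds at most $e^{-L}(1+Be^{(1-\alpha)L})$. The total is at most $5Be^{-\alpha L}$. ∎

*Proof of Theorem 3.* Decrease $\zeta$ if necessary so that $\zeta\le\lambda$. This leaves $\rho_0$ unchanged. Fix a small $\epsilon>0$.

*The candidate.* Let $\Lambda_j\in[0,\infty)^{2D}$ have entries $(1+\epsilon)\lambda N\,Q_{ja}\{c(Y)=b\}$. Given counts $x\in\mathbb N_0^{2D}$, form one uniformly shuffled list of labels for each arm with these counts. Simulate enrollment and run the candidate in stratum $j$. Draw labels from the lists for participants enrolled before time $T$, using a default label if a list runs out. Let $f_j(x)\in[0,1]$ be the expected number treated, divided by $N$.

When $x\sim\mathrm{Poi}(\Lambda_j)$, the lists are i.i.d. samples whose lengths are Poisson with mean $(1+\epsilon)\lambda N$. The number of labels a true run needs from either arm is dominated by a binomial variable with mean $\lambda N$. A list therefore runs out with probability $O(e^{-cN})$. By Cauchy–Schwarz,
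$$|\mathbb Ef_j(\mathrm{Poi}(\Lambda_j))-a_j|=O(e^{-cN})=o(1/m).$$

*The data.* Keep participant $i$ with probability $\zeta/g_{0,i}$ if treated and $\zeta/(1-g_{0,i})$ otherwise. Given the covariates and the past, the participant is kept with arm $a$ and outcome in $dy$ with probability $\zeta Q_{W_ia}(dy)$. The kept records are therefore i.i.d., and their number is binomial with mean $2\zeta n$.

Use the first $\mathrm{Poi}(2(1-\epsilon)\zeta n)$ of them. There are enough except with probability $O(e^{-cn})$, so we may analyze an exact Poisson sample. Split it at random into three parts, with probabilities $\epsilon$, $\epsilon$ and $1-2\epsilon$. All parts, strata and arms are then independent.

The label counts of the first and third parts in stratum $j$ are $\mathrm{Poi}(\epsilon'\Lambda_j)$ and $\mathrm{Poi}(\alpha\Lambda_j)$, where $\epsilon'\ge c\epsilon$ and
$$\alpha=\frac{(1-\epsilon)(1-2\epsilon)}{1+\epsilon}\,\rho_0\in[\rho_0-4\epsilon,1).$$
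Apply Lemma 6 to $f_j$ with $J=2D$ and $L=\frac12\log m$, obtaining $\hat F_j$. Since $D=o(\log m)$, we have $B=m^{o(1)}$. Let $\hat\Delta_j\in[-1,1]$ be the difference in arm means of $Y_K$ in the second part, or zero if an arm is empty. Its bias is $O(e^{-cN})$.

The products $\hat\Delta_j\hat F_j$ are independent and bounded by $m^{(1-\alpha)/2+o(1)}$. Their means are within $m^{-\alpha/2+o(1)}$ of $\Delta_ja_j$. Use their average as the second term in (4), and bound the first term as in Theorem 1. Hoeffding's inequality completes the proof once $\epsilon<\delta/4$. ∎

## Appendix E. Proof of Theorem 4

In both parts $Y_K$ is conditionally independent of $Y_1$ and has a fixed effect $\Delta\ne0$. The candidate treats with probability $1-\nu$ before time $T$. At time $T$ it chooses probability $1-\nu$ or $\nu$ from the values of $Y_1$ among those treated.

*Part (a).* The candidate chooses $1-\nu$ when more than half of those values equal one. In (5), take $\ell=1$, $P_0=P_1=\mathrm{Bernoulli}(1/2)$, $b_1=2$ and $b_0=0$. Then $I_0=T\zeta$. Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem, the expansion in Lemma 4 holds with
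$$F(\vartheta)=\frac{(1-2\nu)\Delta}{T}\,\Phi(\vartheta\sqrt{I^*}),\qquad I^*=T\lambda.$$
Now $\Phi(\vartheta\sqrt{I^*})$ is the probability that a $\mathcal N(\vartheta,1/I^*)$ observation is positive. By (C.1), $\hat F_R(\omega)$ is a nonzero multiple of
$$e^{-\omega^2V_*/2}\,\mathbb E[1\{M>0\}e^{\mathrm i\omega M}],$$
where $M$ is centered normal. One integration by parts shows that this expectation is asymptotic to $\mathrm ic/\omega$ with $c>0$. Condition (F) holds, and Lemma 4 applies.

*Part (b).* Let $d=\lceil C_1\log m\rceil$. Let the $2d$ values of $Y_1$ encode a pair $(s,e)\in[d]\times\{0,1\}$. Under control the pair is uniform. Each stratum carries an unknown word $x\in\mathbb F_2^d$. Under treatment, $s$ is uniform and
$$P(e=x_s\mid s)=\tfrac12+\tfrac\beta2\sqrt{d/(\lambda N)}.$$
Put $e_1=\Phi(-\beta)$ and $e_0=\Phi(-\beta\sqrt{\rho_0})$, and let $H_2$ be binary entropy. Since $\rho_0<1$, we can fix $\beta$ so large that $20e_1<1/2$ and $H_2(20e_1)<e_0/4$. The Gilbert–Varshamov bound gives a linear code $\mathcal C\subset\mathbb F_2^d$ with minimum distance above $20e_1d$ and codimension at most $e_0d/4$. All words will lie in $\mathcal C$.

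*The candidate can decode.* It sees $\{1+o_P(1)\}\lambda N/d$ treated records for each $s$. A majority vote for $x_s$ thus errs with probability $e_1+o(1)$. By Markov's inequality, at most $10e_1d$ votes are wrong with probability at least $0.8$ for large $n$. In that case the nearest codeword $\hat x$ equals $x$. For a vector $y$ fixed below, the candidate chooses $1-\nu$ exactly when $\langle y,\hat x\rangle=1$.

Under hypothesis $k\in\{0,1\}$, draw the words independently and uniformly from $\{x\in\mathcal C:\langle y,x\rangle=k\}$. The ranges of $\tilde\Psi$ under the two hypotheses are separated by at least $0.6(1-2\nu)|\Delta|/T$.

*The data cannot separate the hypotheses.* Condition on the covariates, treatments and indices $s$, whose law does not involve the words. With probability tending to one, every stratum has $\{1+o(1)\}\zeta N/d$ treated records for every $s$. The two laws of these records, for $x_s=0$ and $x_s=1$, then have overlap (one minus total variation) $2e_0+o(1)\ge e_0$. The data can therefore be generated from the words after erasing each coordinate independently with probability $e_0$.

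Let $E$ be the erased set in one stratum. The codewords supported in $E$ form a subspace of dimension at least $|E|-e_0d/4$. A uniformly random $y$ is orthogonal to this subspace with probability at most
$$P(|E|<e_0d/2)+2^{-e_0d/4}\le2e^{-cd}.$$
Fix a $y$ for which the probability over $E$ obeys this bound. For large $d$ it is not orthogonal to $\mathcal C$, so both hypotheses are well defined.

Outside the exceptional event, some codeword supported in $E$ has inner product one with $y$. Adding it exchanges the two hypotheses and leaves the unerased coordinates unchanged. The total variation between the two laws of the data is thus at most $2me^{-cd}+o(1)$, which tends to zero for large $C_1$. Le Cam's two-point argument proves the claim. ∎
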